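# Learning with Locally Private Examples by Maximum Likelihood: One Synthetic Dataset for Every Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Examples released under the Gaussian and Randomized Response mechanisms can bias a learner that ignores the noise. Dufraiche et al. (2026) remove this bias one loss at a time by inverting the Weierstrass transform, which requires a very smooth loss. We prove that a single correction serves all losses. The nonparametric maximum likelihood estimate of the data distribution is a weighted synthetic dataset. With $n$ examples in dimension $p$, it estimates every bounded statistic at the best local rate the release allows, up to a factor $O((\log n)^{(p-1)/2})$, for every data distribution. This factor is constant for $p=1$, and no synthetic dataset can improve its exponent. For smooth losses and nonsingular data, ordinary risk minimization on the synthetic dataset is asymptotically efficient. For $p=1$, efficiency extends to every statistic that has an unbiased estimator of finite variance.

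## 1 Introduction

Noninteractive Local Differential Privacy (LDP) lets each data holder publish one noisy record that anyone can later reuse. Dufraiche et al. (2026) study the release that adds Gaussian noise to features and flips labels. They view it as a transform $\mathbb T$ acting on functions, and learn with the Inverse Weierstrass Private (IWP) estimator $\mathbb T^{-1}[g]$ of each gradient $g$.

This provides reusability only in part. Each loss needs its own correction and a modified optimizer. For the log loss the inverse is unavailable, and the analyst must choose a truncation that leaves a bias. Ideally, one would clean the release once and then use it as ordinary data.

The natural candidate is the nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz (1956). It ignores the task and has no tuning parameter. However, it is a discrete measure on the boundary of an infinite-dimensional convex set, so the usual score equations become inequalities. This creates a bias of its own, which must be controlled in every direction.

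**Contributions.** We determine what is lost by learning from the NPMLE.

- We show that the NPMLE is close to a Gaussian projection onto a convex set (Section 3). This projection is linear up to $O((\log n)^{p-1})$ degrees of freedom (Section 4).
- For **every data distribution and every bounded task**, its error is within a factor $O((\log n)^{(p-1)/2})$ of the local lower bound for estimators designed for that task (Theorem 5.1).
- It agrees with the IWP estimator up to $o_P(n^{-1/2})$, and is **asymptotically efficient**, for smooth tasks and nonsingular data in any dimension. For $p=1$, finite variance and infinite support suffice (Theorem 5.2).
- **The exponent $(p-1)/2$ is optimal** among all synthetic datasets, already when the features lie in a cube (Theorem 6.1).

### 1.1 Related Work

**Correcting the Loss.** Unbiased corrections under Gaussian noise go back to Stefanski (1989). Butucea and Taupin (2008) obtain parametric rates for some regression models by weighting the criterion. Like IWP, these methods are built for a given task.

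**Reconstructing the Data.** Agrawal and Srikant (2000) proposed to reconstruct a distribution from perturbed records before learning, and Agrawal and Aggarwal (2001) did so by maximum likelihood. Entropic optimal transport yields the same estimator (Rigollet and Weed, 2018). Ding et al. (2026) study synthetic data for smooth queries with a trusted curator.

**Maximum Likelihood in Mixtures.** The NPMLE estimates a Gaussian mixture density at a nearly parametric Hellinger rate (Ghosal and van der Vaart, 2001; Zhang, 2009; Saha and Guntuboyina, 2020). These rates carry logarithmic factors, so they give neither root-$n$ consistency nor a limit law. Limit laws are known for Poisson mixtures (Lambert and Tierney, 1984) and under conditions on least favorable directions (van de Geer, 1997). We use one-sided score inequalities in the spirit of these two works. We know of no earlier general efficiency theorem for the Gaussian NPMLE.

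**Universal Plug-in Estimators.** Bickel and Ritov (2003) ask when one estimator can be plugged into many functionals. Acharya et al. (2017) give a result of this kind for symmetric properties of discrete distributions. Our benchmark is the modulus of Donoho and Liu (1991), in the $\chi^2$ form whose duality is developed by Polyanskiy and Wu (2019).

## 2 Privacy Setting and Notations

**Notations.** Let $\mathcal X\subset\mathbb R^p$ be compact with nonempty interior, and let $\mathcal Z=\mathcal X\times\{-1,1\}$. The examples $z_i=(x_i,y_i)$ are i.i.d. from a distribution $D$ on $\mathcal Z$. A *task* is a bounded measurable $g:\mathcal Z\to\mathbb R$, with target $D[g]=\int g\,dD$. We write $\|\mathcal X\|=\sup_{x\in\mathcal X}\|x\|$, and $\Pi_K$ for the projection onto a closed convex set $K$.

**Privacy.** Each example is released as $\tilde z=(\tilde x,\tilde y)$. Here $\tilde x\sim\mathcal N(x,\sigma^2I_p)$ and, independently, $\tilde y$ has law $\pi(\tilde y\mid y)=1/(1+e^{-\epsilon_y y\tilde y})$. Set $R=\max(1,\|\mathcal X\|/\sigma)$.

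When $\sigma^2=8\log(1.25/\delta)\|\mathcal X\|^2/\epsilon_x^2$ with $\epsilon_x,\delta<1$, the release is $(\epsilon_x+\epsilon_y,\delta)$-LDP and $R=1$. Our results hold for any fixed $p$ and $\sigma,\epsilon_y>0$. The threshold $n_0$ below depends only on $(p,R,\epsilon_y)$.

Let $Q_D$ be the law of $\tilde z$ and $f_D$ its density. Write $Q=Q_D$ and $H=L^2(Q)$. The transform of Dufraiche et al. is
$$\mathbb T\psi(z)=\mathbb E[\psi(\tilde z)\mid z].$$
It is injective on $H$ (Appendix B). If $g=\mathbb T\psi$ on $\mathcal Z$ with $\psi\in H$, we call $\psi=\mathbb T^{-1}g$ the IWP estimator of $g$.

**Definition 2.1** (Synthetic dataset). The NPMLE $\hat D$ is any measurable choice of a probability measure on $\mathcal Z$ that maximizes
$$D'\mapsto\sum_{i=1}^n\log f_{D'}(\tilde z_i)$$
up to an additive error $n^{-1/3}$.

This is a concave maximization, and it has a solution with at most $n$ atoms (Lindsay, 1983). As post-processing, it costs no privacy.

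**Definition 2.2** (Local modulus).
$$\omega_n(g,D)=\sup\big\{|D'[g]-D[g]|:\ \chi^2(Q_{D'}\|Q_D)\le1/n\big\}.$$

This is a lower bound for any estimator. Choose $D'$ attaining two thirds of the supremum. The two samples have Kullback–Leibler divergence at most $1$. By Le Cam's two-point argument, every estimator errs by at least $\omega_n/3$ with probability at least $1/(4e)$ under $D$ or under $D'$.

On the other hand, the Cauchy–Schwarz inequality gives
$$\omega_n(g,D)\le\inf_{\psi\in H}\Big\{2\sup_{\mathcal Z}|g-\mathbb T\psi|+\frac{\operatorname{sd}_Q(\psi)}{\sqrt n}\Big\}.\tag{1}$$
Matching $\omega_n$ therefore means matching the best bias–variance bound over all corrections, including all truncations of the IWP series.

## 3 Maximum Likelihood as a Projection

We first replace the likelihood by a Gaussian problem, uniformly in $D$.

**Proposition 3.1** (Gaussian approximation). Let $n\ge n_0$. There are a subspace $E\subset H$ of dimension $O((\log n/\log\log n)^p)$, a compact convex set $K\subset E$ containing $0$, and a coupling of the release with a standard Gaussian vector $Z$ in $E$, such that with probability at least $1-n^{-1/20}$,
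$$\big\|\sqrt n\,(f_{\hat D}/f_D-1)-\Pi_KZ\big\|_H\le5n^{-1/7}.$$

*Sketch of proof.* The proof is in Appendix B. We truncate a Hermite expansion, expand the log-likelihood to second order, and couple the score with a Gaussian vector.

## 4 Bias of the Projection

The map $\Pi_K$ is $1$-Lipschitz, so $\Pi_KZ$ fluctuates by $O(1)$ in each direction. The difficulty is its mean. For a general convex set, such as an orthant, the squared norm of the mean is of the order of the dimension. Gaussian mixtures behave better.

**Theorem 4.1** (Near-linearity). There is $C_0=C_0(p,R)$ such that, for all $D$ and $n\ge n_0$, some subspace $V\subset E$ satisfies
$$\|\mathbb E\,\Pi_KZ\|^2\le\mathbb E\|\Pi_KZ-\Pi_VZ\|^2\le C_0(\log n)^{p-1}.$$

*Sketch of proof.* The proof is in Appendix C. Let $J$ be the mean Jacobian of $\Pi_K$, whose trace gives the degrees of freedom of Meyer and Woodroofe (2000). The nonlinearity is controlled by $\Delta=\operatorname{tr}(J-J^2)$. We compare the eigenvalues of $J$ with the widths of a seminorm defined by the *average fitted distribution*. Division by a power of one feature shows that these widths halve every $\kappa$ steps, where $\kappa$ is constant for $p=1$. This yields the self-bounding inequality $\Delta\le C\kappa\log(2+\Delta)$.

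## 5 Learning from the Synthetic Dataset

The results of this section are proved in Appendix D.

**Theorem 5.1** (One dataset for every task). There is $C_1=C_1(p,R)$ such that, for every $D$, every task $g$, every $t\ge0$ and $n\ge n_0$,
$$\mathbb P\Big(|\hat D[g]-D[g]|>\big(C_1(\log n)^{(p-1)/2}+t\big)\,\omega_n(g,D)\Big)\le2e^{-t^2/2}+n^{-1/20}.$$

For $p=1$, one dataset thus attains the optimal rate for every task, whether that rate is parametric or logarithmic. For smooth tasks, we also obtain the exact constant.

**Theorem 5.2** (Efficiency). Consider the expansion
$$\hat D[g]=\frac1n\sum_{i=1}^n\mathbb T^{-1}g(\tilde z_i)+o_P(n^{-1/2}).\tag{2}$$

(i) Let $p=1$. Then (2) holds for all $g\in\mathbb T(H)$ if and only if both $D(\cdot,1)$ and $D(\cdot,-1)$ have infinite support.

(ii) Let $p\ge2$, and suppose neither of these two measures is singular with respect to Lebesgue measure. Then (2) holds whenever both functions $g(\cdot,\pm1)$ are entire and, for some $s>p-1$,
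$$\mathbb E_x\sum_{\alpha\in\mathbb N^p}(1+|\alpha|)^s\,\frac{\sigma^{2|\alpha|}}{\alpha!}\,|\partial^\alpha g(x,\pm1)|^2<\infty.\tag{3}$$

Under either set of conditions, $\hat D[g]$ is asymptotically normal and semiparametrically efficient.

The class in (i) is as large as one could ask. A target is pathwise differentiable only if $g$ agrees $D$-almost everywhere with an element of $\mathbb T(H)$ (van der Vaart, 1991). Condition (3) covers polynomials, exponentials of linear forms, and their products.

Theorems 4.1, 5.1 and 5.2 hold with the same proofs if the label is deleted. They therefore apply to the classical Gaussian NPMLE on a compact set.

### 5.1 Application to Risk Minimization

Let $\ell(\theta,z)$ be $\mu$-strongly convex in $\theta\in\mathbb R^k$, with $\ell$, $\nabla_\theta\ell$ and $\nabla^2_\theta\ell$ jointly continuous. The risk minimizers $\theta(D')$ all lie in one ball, on which the Hessian is bounded by some $\mathcal K$. Set $\theta^*=\theta(D)$ and $g=\nabla_\theta\ell(\theta^*,\cdot)$. The two-point lower bound for estimating $\theta^*$ is of order
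$$\Omega_n=\sup\{\|\theta(D')-\theta^*\|:\chi^2(Q_{D'}\|Q_D)\le1/n\}.$$

**Corollary 5.3** (Uncorrected risk minimization). For $n\ge n_0$, with probability at least $1-k(2e^{-t^2/2}+n^{-1/20})$,
$$\|\theta(\hat D)-\theta^*\|\le\frac{\mathcal K\sqrt k}{\mu}\big(C_1(\log n)^{(p-1)/2}+t\big)\,\Omega_n.$$
If Theorem 5.2 applies to each coordinate of $g$, then $\theta(\hat D)$ is efficient, with
$$\theta(\hat D)-\theta^*=-D[\nabla_\theta^2\ell(\theta^*,\cdot)]^{-1}\,\frac1n\sum_{i=1}^n\mathbb T^{-1}g(\tilde z_i)+o_P(n^{-1/2}).$$

The second statement covers the regularized quadratic and exponential losses of Dufraiche et al. The first also covers the regularized log loss, with no truncation to choose.

## 6 The Price of Synthetic Data

For $p\ge2$, the logarithmic factor is forced by the requirement that the output be a dataset.

**Theorem 6.1** (Optimality of the exponent). Let $p\ge2$, let $\mathcal X$ be a centered cube, and let $\gamma<(p-1)/2$. For all large $n$, consider any randomized procedure that turns the release into a probability measure $\check D$ on $\mathcal Z$. There are a distribution $D$ and a task $g$, polynomial in $x$, such that
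$$\mathbb P\Big(|\check D[g]-D[g]|>(\log n)^\gamma\,\frac{\operatorname{sd}_Q(\mathbb T^{-1}g)}{\sqrt n}\Big)>\frac13.$$

By (1), the same holds with threshold $(\log n)^\gamma\omega_n(g,D)$.

*Sketch of proof.* The proof is in Appendix E. We hide about $(\log n)^{p-1}$ random signs in Chebyshev coefficients just below the noise level. Positivity and accuracy on low degrees bound the norm of the corresponding coefficients of $\check D$. Accuracy on their signed sum would then require more information than the release contains.

## 7 Conclusion

One maximum likelihood fit replaces all task-specific corrections. It is efficient for smooth tasks, and its worst-case overhead $(\log n)^{(p-1)/2}$ has the best possible exponent.

These guarantees are statistical and hold in fixed dimension. We have not optimized $n_0$, and computing $\hat D$ on a grid takes time exponential in $p$. IWP-SGD therefore remains the practical choice for smooth losses in high dimension.

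## A Definitions and Theorems

We rescale so that $\sigma=1$. Let $\varphi$ be the standard Gaussian density, $\mathbb W\psi=\psi*\varphi$ the Weierstrass transform, and $\mathrm{He}_\alpha$ the Hermite polynomials. The transform $\mathbb T$ is $\mathbb W$ followed by an invertible $2\times2$ matrix acting on the label. Unmarked norms of functions of $\tilde z$ are those of $H$. We use the following standard results.

**Hypercontractivity.** For fixed $q$, polynomials of degree at most $j$ satisfy $\|P\|_{L^q(\varphi)}\le C_q^{\,j}\|P\|_{L^1(\varphi)}$.

**Gaussian concentration.** A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.

**Yurinskii's coupling** (Pollard, 2002, Chapter 10). Let $\xi_i\in\mathbb R^d$ be independent and centered, let $\eta>0$, and put $B=d\eta^{-3}\sum_i\mathbb E\|\xi_i\|^3$. Their sum can be coupled with a centered Gaussian vector of the same covariance so that the distance exceeds $3\eta$ with probability at most $CB(1+|\log B|/d)$.

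**Remez inequality** (Brudnyi and Ganzburg, 1973). If $F$ is a measurable subset of a cube $I\subset\mathbb R^p$ and $\deg P\le j$, then $\sup_I|P|\le(4p|I|/|F|)^j\sup_F|P|$.

**Bargmann's isometry** (Bargmann, 1961). For $x\in\mathbb R^p$, $\mathbb W$ is an isometry from $L^2(\mathcal N(x,I_p))$ onto the space of entire functions with finite norm
$$\|G\|_x^2=\sum_\alpha\frac{|\partial^\alpha G(x)|^2}{\alpha!}=\pi^{-p}\int_{\mathbb C^p}|G(\zeta)|^2e^{-|\zeta-x|^2}d\zeta .$$
Conditioning on $(x,\tilde y)$ gives
$$\|\psi\|^2=\mathbb E_{x,\tilde y}\|\mathbb W\psi(\cdot,\tilde y)\|_x^2.\tag{4}$$
Conversely, any pair of real entire functions for which the right side is finite comes from some $\psi\in H$. Indeed, the preimages obtained at different $x$ coincide, by uniqueness of the Laplace transform of $\psi\varphi$.

## B Gaussian Approximation – Proof of Proposition 3.1

All estimates in this appendix are uniform in $D$.

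### B.1 Hermite Truncation

Write $f=f_D$. For a signed measure $\nu$ on $\mathcal Z$, let $A\nu=f_\nu/f$, so that $\langle\psi,A\nu\rangle=\nu[\mathbb T\psi]$. Define
$$e_{\alpha,y}(\tilde z)=\frac{\mathrm{He}_\alpha(\tilde x)\,\varphi(\tilde x)\,\pi(\tilde y\mid y)}{\sqrt{\alpha!}\,f(\tilde z)},\qquad E_j=\operatorname{span}\{e_{\alpha,y}:|\alpha|\le j,\ y=\pm1\}.$$

An element of $E_j$ has the form $u=P_{\tilde y}\varphi/f$ with $\deg P_{\tilde y}\le j$, and $\|u\|_{L^1(Q)}=\sum_{\tilde y}\|P_{\tilde y}\|_{L^1(\varphi)}$. Since $\varphi/f\le Ce^{R\|\tilde x\|}$, Cauchy–Schwarz and hypercontractivity give
$$\|u\|_{L^q(Q)}\le C_q\sum_{\tilde y}\|P_{\tilde y}\|_{L^{2q}(\varphi)}\le C_q^{\,j+1}\|u\|_{L^1(Q)}.\tag{5}$$
In particular $\|e_{\alpha,y}\|\le C^{|\alpha|+1}$. The Hermite generating function then yields
$$A\delta_{(x,y)}=\sum_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}\,e_{\alpha,y},\qquad\mathbb T\psi(x,y)=\sum_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}\langle\psi,e_{\alpha,y}\rangle.\tag{6}$$

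Thus $\mathbb T\psi(\cdot,y)$ is entire. If $\mathbb T\psi=0$ on $\mathcal Z$, then $\mathbb W\psi\equiv0$ and hence $\psi=0$. So $\mathbb T$ is injective and $\bigcup_jE_j$ is dense in $H$.

Set $N=\lceil10\log n/\log\log n\rceil$. Then $C^N=n^{o(1)}$ and $\sqrt{N!}=n^{5+o(1)}$. Using $\alpha!\ge|\alpha|!/p^{|\alpha|}$, we get for large $n$
$$\|\tau\|\le n^{-4},\qquad\text{where}\quad\tau=\sum_{|\alpha|>N,\,y}\frac{(R+1)^{|\alpha|}}{\sqrt{\alpha!}}|e_{\alpha,y}|.\tag{7}$$
Consequently, on the complex polydisc of radius $R+1$, the terms of degree above $N$ in the series for $\mathbb T\psi$ have absolute sum at most $n^{-4}\|\psi\|$.

Let $A_N$ be $A$ with the series (6) truncated at degree $N$. Define
$$E=\{u\in E_N:Q[u]=0\},\qquad w(D')=\sqrt n\,A_N(D'-D),$$
and let $K$ be the image under $w$ of all probability measures on $\mathcal Z$. Since $Q[e_{\alpha,y}]=\mathbf 1\{\alpha=0\}$, we have $K\subset E$. The set $K$ is compact and convex, it contains $0$, and pointwise
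$$|A(D'-D)-w(D')/\sqrt n|\le2\tau.\tag{8}$$

### B.2 Expansion of the Likelihood

Let $v_1,\dots,v_d$ be an orthonormal basis of $E$, so that $d\le2(N+1)^p$. Put
$$F=\Big(\sum_jv_j^2\Big)^{1/2},\qquad Z_n=\frac1{\sqrt n}\sum_{i,j}v_j(\tilde z_i)\,v_j.$$
The vector $Z_n$ is centered with identity covariance. By (5), every fixed moment of $F$ is $n^{o(1)}$. By Markov's inequality, the following hold outside an event of probability $n^{-0.08+o(1)}$:

- $\max_iF(\tilde z_i)\le n^{0.01}$ and $\max_i\tau(\tilde z_i)\le n^{-3}$;
- $\|Z_n\|\le n^{0.04}$;
- the empirical Gram matrix of the $v_j$ is within $n^{-0.45}$ of the identity in operator norm (its mean squared Frobenius error is at most $Q[F^4]/n$).

Take $D'$ such that $w=w(D')$ has norm at most $n^{0.05}$, and let $u=A(D'-D)$. Then $|u(\tilde z_i)|\le2n^{-0.44}$ for all $i$. Expanding $\log(1+u)$ to second order gives
$$\sum_i\log\frac{f_{D'}}f(\tilde z_i)=\langle Z_n,w\rangle-\tfrac12\|w\|^2+O(n^{-1/3}).\tag{9}$$

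Choose $D^*$ with $w(D^*)=w^*:=\Pi_KZ_n$, and note that $\|w^*\|\le n^{0.04}$. At any $w\in K$, the quadratic in (9) is below its value at $w^*$ by at least $\frac12\|w-w^*\|^2$.

By concavity, the log-likelihood along the segment from $D^*$ to $\hat D$ never falls more than $n^{-1/3}$ below its value at $D^*$. If $\|w(\hat D)-w^*\|>n^{-1/7}$, the point of this segment at distance exactly $n^{-1/7}$ would contradict (9), because $n^{-2/7}\gg n^{-1/3}$. Hence $\|w(\hat D)-\Pi_KZ_n\|\le n^{-1/7}$.

Yurinskii's coupling with $\eta=n^{-1/7}$ has $B=n^{-1/14+o(1)}$. It gives $\|Z_n-Z\|\le3n^{-1/7}$ outside an event of probability $n^{-1/14+o(1)}$. We conclude with (8) and the Lipschitz property of $\Pi_K$. ∎

## C Bias of the Projection – Proof of Theorem 4.1

### C.1 Division by a Feature

**Lemma C.1.** There are an integer $m=m(R)$ and a linear operator $U$ on $H$, with $\|U\|\le1/(2R^m)$, such that
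$$\mathbb T\psi(x,y)=x_1^m\,\mathbb T[U\psi](x,y)+\sum_{\alpha:\,\alpha_1<m}\frac{x^\alpha}{\sqrt{\alpha!}}\langle\psi,e_{\alpha,y}\rangle.$$

*Proof.* Write an entire function as $G=\zeta_1^mG_1+G_0$, where $G_0$ collects the Taylor terms at $0$ with $\alpha_1<m$. We bound the map $G\mapsto G_1$ in the norm $\|\cdot\|_x$, uniformly over $\|x\|\le R$. It acts only on the first tensor factor, so we may take $p=1$.

We have $|G(\zeta)|\le\|G\|_xe^{|\zeta-x|^2/2}$. Cauchy's estimate at radius $\sqrt m$ bounds the $i$-th Taylor coefficient by $\|G\|_xe^{m+R^2}m^{-i/2}$. Also $\|\zeta^i\|_x\le(R+\sqrt m)^i$ for $i<m$, by the binomial formula. Hence
$$\|G_0\|_x\le me^{m+R^2}(1+R)^m\|G\|_x.$$

Next, $\|\zeta^mG_1\|_x\ge\sqrt{m!}\,\|G_1\|_x$. For $x=0$ this follows from orthogonality of the monomials. The general case follows because multiplication by $e^{x\zeta-x^2/2}$ carries $\|\cdot\|_x$ isometrically to $\|\cdot\|_0$.

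Therefore $\|G_1\|_x\le C(R)^m\|G\|_x/\sqrt{m!}$, which is at most $\|G\|_x/(2R^m)$ for a large enough $m$. Apply this map to both functions $\mathbb W\psi(\cdot,\pm1)$, and use (4) and its converse to define $U$. The decomposition commutes with the matrix acting on labels. ∎

### C.2 A Self-Bounding Inequality

Put
$$X=\Pi_KZ,\qquad r=Z-X,\qquad b=\mathbb EX=-\mathbb Er,\qquad J=\mathbb E[X\otimes Z].$$
Both $X$ and $r$ are $1$-Lipschitz in $Z$, and $X$ is the gradient of a convex function. Gaussian integration by parts shows that $J$ is symmetric, with eigenvalues $\lambda_j\in[0,1]$. Let $\Delta=\operatorname{tr}(J-J^2)$.

The projection satisfies $\langle r,X-w\rangle\ge0$ for all $w\in K$. In particular $\langle r,X\rangle\ge0$. Since $\mathbb E\langle r,X\rangle=\operatorname{tr}J-\mathbb E\|X\|^2$ and $\mathbb E\|X\|^2=\operatorname{tr}J^2+\mathbb E\|X-JZ\|^2$,
$$\Delta=\mathbb E\langle r,X\rangle+\mathbb E\|X-JZ\|^2\ \ge\ \mathbb E\langle r,X\rangle+\|b\|^2.\tag{10}$$

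**Step 1: the average fit.** Choose measurably a distribution $D_Z$ with $w(D_Z)=X$, and let $\bar D=\mathbb ED_Z$. Then $w(\bar D)=b$. Define a seminorm on $H$ by
$$|\psi|_*=\sqrt n\,\bar D\big[|\mathbb T\psi|\big].$$
Since $X-b=\sqrt nA_N(D_Z-\bar D)$, (7) gives
$$\mathbb E|\langle\psi,X-b\rangle|\le2|\psi|_*+n^{-3}\|\psi\|.\tag{11}$$

Because $Q[r]=0$, (8) gives $|\sqrt n\,\mathbb Tr(z)-\langle r,w(\delta_z)\rangle|\le n^{-3}\|r\|$. Moreover,
$$|\langle r,w(\delta_z)\rangle|\le\langle r,X\rangle+\langle r,X-w(\delta_z)\rangle,$$
as both terms on the right are nonnegative. Integrate over $z\sim D'$ for a deterministic $D'$, and take expectations:
$$\sqrt n\,\mathbb E\,D'\big[|\mathbb Tr|\big]\le2\mathbb E\langle r,X\rangle+\langle b,w(D')\rangle+1.$$
Taking $D'=\bar D$ and $D'=D$, and using (10), we obtain
$$\mathbb E|r|_*\le2\Delta+1,\qquad\sqrt n\,\mathbb E\,D\big[|\mathbb Tr|\big]\le2\Delta+1.\tag{12}$$

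**Step 2: the widths decay geometrically.** Let
$$c_j=\inf_{\operatorname{codim}W\le j}\ \sup_{\psi\in W,\ \|\psi\|\le1}|\psi|_*,\qquad\kappa=2m(N+1)^{p-1},$$
where $W$ ranges over closed subspaces of $H$.

Given $W$, consider the functions $\psi$ such that $U\psi\in W$ and $\langle\psi,e_{\alpha,y}\rangle=0$ whenever $\alpha_1<m$ and $|\alpha|\le N$. They form a subspace of codimension at most $j+\kappa$. On it, Lemma C.1 and (7) give $|\psi|_*\le R^m|U\psi|_*+n^{-3}\|\psi\|$. Thus $c_{j+\kappa}\le c_j/2+n^{-3}$, and
$$c_{j+i\kappa}\le2^{-i}c_j+2n^{-3}\qquad(i,j\ge0).\tag{13}$$

**Step 3: a lower bound on a width.** Fix $\eta\in[1/n,1/2]$ and let $j_1=\#\{j:\lambda_j\ge\eta\}$. Suppose $j_1\ge1$, and let $\psi$ be a unit vector in the span of the corresponding eigenvectors. Put $Y=\langle\psi,X-b\rangle$ and $Y'=\langle\psi,Z\rangle$. Since $\mathbb EY^2\le1$ and $\mathbb EY'^4=3$,
$$\eta^2\le(\mathbb E[YY'])^2\le\mathbb E|Y|\cdot\mathbb E\big[|Y|Y'^2\big]\le2\,\mathbb E|Y|.$$
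Every subspace of codimension less than $j_1$ contains such a $\psi$. By (11),
$$c_{j_1-1}\ge\eta^2/4-n^{-3}.\tag{14}$$

**Step 4: an upper bound on a width.** Let $j_2=\#\{j:\lambda_j>1-\eta\}$ and $t=96(1+\Delta)^3/\eta^4$. Define an operator on $E$ by
$$J'\psi=\mathbb E\big[r\,\langle Z,\psi\rangle\,\mathbf 1\{|r|_*\le t\}\big].$$
Then $|J'\psi|_*\le t\|\psi\|$. Without the indicator, this operator would be $I-J$.

For unit $\psi'$ we have $\mathbb E\langle\psi',r\rangle^2\le1+\|b\|^2\le1+\Delta$. Hölder's inequality, Markov's inequality and (12) therefore give
$$\|I-J-J'\|\le(1+\Delta)^{1/2}\Big(\frac{3(2\Delta+1)}t\Big)^{1/4}\le\frac\eta2.$$

Let $W_0\subset E$ be spanned by the eigenvectors with $\lambda_j\le1-\eta$. On $W_0$ we have $\|J'\psi\|\ge\eta\|\psi\|/2$. So $J'W_0$ has the same dimension as $W_0$, and $|\cdot|_*\le(2t/\eta)\|\cdot\|$ on it. On $E_N^\perp$, (7) gives $|\cdot|_*\le n^{-3}\|\cdot\|$. The orthogonal sum $J'W_0\oplus E_N^\perp$ has codimension $j_2+1$, so
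$$c_{j_2+1}\le3t/\eta.\tag{15}$$

**Step 5: counting.** If $j_2+1+i\kappa\le j_1-1$, then (13)–(15) imply $2^i\le24t/\eta^3$ for $n\ge24$. Hence, with an absolute constant $C$,
$$\#\{j:\eta\le\lambda_j\le1-\eta\}=j_1-j_2\le C\kappa\log\frac{2+\Delta}\eta.$$
Integrate over $\eta\in(0,1/2]$, bounding the count by $d$ when $\eta<1/n$:
$$\Delta\le\Sigma:=\sum_j\min(\lambda_j,1-\lambda_j)\le C\kappa\log(2+\Delta).$$
It follows that $\Delta\le\Sigma\le C\kappa\log(2\kappa)$. For $p=1$, $\kappa=2m$ is constant. For $p\ge2$, the definition of $N$ gives $\kappa\log(2\kappa)\le C(p,R)(\log n)^{p-1}$.

Finally, let $V$ be spanned by the eigenvectors with $\lambda_j>1/2$. Then
$$\mathbb E\|X-\Pi_VZ\|^2=\mathbb E\|X-JZ\|^2+\|J-\Pi_V\|_{\mathrm F}^2\le2\Sigma.$$
The first inequality of the theorem is Jensen's inequality. ∎

## D Learning Guarantees

### D.1 Every Task – Proof of Theorem 5.1

Write $\omega=\omega_n(g,D)$ and $u_{D'}=\sqrt nA(D'-D)$, so that $\|u_{D'}\|^2=n\chi^2(Q_{D'}\|Q_D)$. Shrinking $D'$ towards $D$ shows that, for every $D'$,
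$$\pm(D'-D)[g]\le\omega\,(1+\|u_{D'}\|).$$

The map $(D',\psi)\mapsto\pm(D'-D)[g]-\omega\langle\psi,u_{D'}\rangle$ is affine in each variable. It is weakly continuous in $\psi$ on the weakly compact unit ball of $H$. By Ky Fan's minimax theorem, there are deterministic $\psi_\pm$ in this ball such that
$$\pm(D'-D)[g]\le\omega\,\big(1+\langle\psi_\pm,u_{D'}\rangle\big)\quad\text{for all }D'.$$

Take $D'=\hat D$. By Proposition 3.1 and Gaussian concentration, both inner products are at most $1+\|b\|+t$ with probability at least $1-2e^{-t^2/2}-n^{-1/20}$. Theorem 4.1 gives the result with $C_1=2+\sqrt{C_0}$. ∎

### D.2 Efficiency – Proof of Theorem 5.2

Constants may now depend on $D$ and $g$. Let $\psi=\mathbb T^{-1}g$. In case (ii), it exists by (3) and the converse of (4). By Appendix B,
$$\sqrt n(\hat D-D)[g]=\langle\psi,Z_n\rangle-\langle\psi,r\rangle+o_P(1).$$
Since $\Pi_E\psi\to\psi-Q[\psi]$ in $H$, the first term equals $n^{-1/2}\sum_i(\psi(\tilde z_i)-D[g])+o_P(1)$. It remains to prove that $\langle\psi,r\rangle\to0$ in probability.

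**Fluctuations.** The functions $A(hD)$ with $h$ bounded are dense in $H$. Indeed, if $\psi'$ is orthogonal to all of them, then $\mathbb T\psi'=0$ $D$-almost everywhere. Under either hypothesis on $D$, analyticity forces $\mathbb T\psi'\equiv0$, so $\psi'=0$.

For these functions, (12) gives
$$\mathbb E|\langle A(hD),r\rangle|\le\|h\|_\infty(2\Delta+1)/\sqrt n\to0,$$
and hence also $\langle A(hD),b\rangle\to0$. For every $\psi'\in H$ we have $\mathbb E|\langle\psi',r+b\rangle|\le\|\psi'\|$. By density, $\langle\psi,r+b\rangle\to0$ in $L^1$. We are left to show that $\langle\psi,b\rangle\to0$.

**Bias for $p=1$.** By Theorem 4.1, $\|b\|$ is bounded, so the same density argument applies.

**Bias for $p\ge2$.** By (12), $D[|\mathbb Tb|]\le n^{-1/2+o(1)}$. Each $D(\cdot,y)$ dominates a multiple of Lebesgue measure on a set $F$ of positive measure. By (7), the degree-$N$ Taylor polynomial of $\mathbb Tb(\cdot,y)$ has $L^1(F)$ norm at most $n^{-1/2+o(1)}$. By Markov's inequality, it obeys a bound of the same order on half of $F$.

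The Remez inequality extends this bound to $[-R,R]^p$, and therefore to the coefficients, at a cost $C^N=n^{o(1)}$. Using (7) again and inverting the label matrix, we get $|\mathbb Wb(\cdot,\tilde y)|\le n^{-1/2+o(1)}$ on the polydisc of radius $R+1$.

Let $M=\lfloor\log n/(2\log\log n)\rfloor$, so that $M!\le\sqrt n$. Cauchy's estimates give
$$|\partial^\alpha\mathbb Wb(x,\tilde y)|/\sqrt{\alpha!}\le n^{-1/4+o(1)}\qquad(x\in\mathcal X,\ |\alpha|\le M).$$
Polarize (4), split the sum at degree $M$, and use (3) on the high degrees:
$$|\langle\psi,b\rangle|\le n^{-1/4+o(1)}+CM^{-s/2}\|b\|.$$
This tends to $0$ by Theorem 4.1, because $s>p-1$.

**Efficiency.** The paths $(1+th)D$, with $h$ bounded and centered, have scores $A(hD)$. These scores are dense in the centered subspace of $H$. So $\psi-Q[\psi]$ is the efficient influence function, and (2) gives efficiency (van der Vaart, 1998, Lemma 25.23).

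**Necessity in (i).** Suppose $D(\cdot,y_0)$ has a finite, possibly empty, support $S$. The task $g=\mathbf 1\{y=y_0\}\prod_{a\in S}(x-a)^2$ is nonnegative, nonconstant, and has $D[g]=0$. Under (2), the nonnegative variable $\sqrt n\hat D[g]$ would converge to a nondegenerate centered Gaussian, which is impossible. ∎

### D.3 Risk Minimization – Proof of Corollary 5.3

We have $D[g]=0$ and, for every $D'$,
$$\mu\|\theta(D')-\theta^*\|\le\|D'[g]\|\le\mathcal K\|\theta(D')-\theta^*\|.$$
Each coordinate of $g$ therefore has modulus at most $\mathcal K\Omega_n$. Theorem 5.1 and a union bound give the first claim.

By Theorem 5.1 and (1), $\hat D[h]\to D[h]$ in probability for polynomial $h$, and hence for continuous $h$. Thus $\theta(\hat D)\to\theta^*$. The Hessian of the synthetic risk, averaged between $\theta^*$ and $\theta(\hat D)$, then converges to $D[\nabla^2_\theta\ell(\theta^*,\cdot)]$. Expanding the first-order condition and applying (2) gives the second claim. ∎

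## E The Price of Synthetic Data – Proof of Theorem 6.1

After rescaling, $\mathcal X=[-h,h]^p$. Constants may depend on $p$, $h$ and $\epsilon_y$. Put $B=(\log n)^\gamma$. Suppose that, along an infinite sequence of $n$, some procedure satisfies
$$\mathbb P\big(|\check D[g]-D[g]|>B\operatorname{sd}_Q(\mathbb T^{-1}g)/\sqrt n\big)\le1/3\tag{16}$$
for all $D$ and all polynomial tasks $g$.

**Step 1: Chebyshev estimates.** Let $\lambda$ be the product arcsine law on $\mathcal X$, and let $T_m$ be the Chebyshev polynomials. Put
$$t_\alpha(x)=\prod_jT_{\alpha_j}(x_j/h),\qquad\Lambda_\alpha=(2/h)^{|\alpha|}\sqrt{\alpha!}.$$
We claim that
$$\|t_\alpha\|_0\le C\Lambda_\alpha,\qquad\int\frac{((t_\alpha\lambda)*\varphi)^2}\varphi\le\frac C{\Lambda_\alpha^2}.\tag{17}$$
Both quantities factor over coordinates, so take $p=1$ and $\alpha=m\ge1$. The case $m=0$ is immediate.

The coefficient of $(2x)^{m-2j}$ in $2T_m(x)$ is $\pm a_j/j!$, where $a_j=m(m-j-1)!/(m-2j)!$. Comparing factors gives $a_j^2\le2\,m!/(m-2j)!$. Hence $\|t_m\|_0^2\le\Lambda_m^2\sum_j(h/2)^{4j}/j!^2$.

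The nonzero moments of $t_m\lambda$ are $\int x^{m+2j}t_m\,d\lambda=(h/2)^{m+2j}\binom{m+2j}j$ for $j\ge0$. By Hermite orthogonality, the integral in (17) equals
$$\Lambda_m^{-2}\sum_j\frac{(h/2)^{4j}}{j!^2}\,\frac{(m+2j)!\,m!}{(m+j)!^2}.$$
The last ratio is at most $\binom{2j}j\le4^j$. This proves (17).

**Step 2: the distributions.** Let $k=\lfloor\log n/(20p\log\log n)\rfloor$. For $\alpha\in[2k,3k)^p$, the numbers $\log\Lambda_\alpha$ lie in an interval of length $O(k\log k)$. So there are a number $\Lambda$ and a set $\mathcal A$ of such indices with $\Lambda_\alpha\in[\Lambda,2\Lambda]$ on $\mathcal A$, and
$$L:=|\mathcal A|\ge ck^{p-1}/\log k,\qquad C^{-k}k^{pk}\le\Lambda\le n^{0.1}.$$

Draw uniform signs $\xi\in\{\pm1\}^{\mathcal A}$, and put $P_\xi=\sum_{\alpha\in\mathcal A}\xi_\alpha t_\alpha$. Call $\xi$ *good* if
$$\sup_{\mathcal X}|P_\xi|\le s:=C\sqrt{L\log k}\qquad\text{and}\qquad\|P_\xi\|_0\le\Lambda\sqrt L\log k.$$
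This has probability $1-o(1)$. For the first condition, substitute $x_j=h\cos\vartheta_j$, reduce to a grid of $O(k^p)$ points by Bernstein's derivative inequality, and apply Hoeffding's inequality. For the second, use $\mathbb E\|P_\xi\|_0^2\le CL\Lambda^2$.

Set $\rho=s\Lambda/(\sqrt n\log k)\le n^{-0.3}$. For good $\xi$, define
$$D_\xi=(1-\rho)\,\delta_{(0,-1)}+\rho\,(1+P_\xi/s)\lambda\otimes\delta_1.$$
Define $D_0$ in the same way with $P_\xi$ replaced by $0$, and set $D_\xi=D_0$ for the other $\xi$. Since $f_{D_0}\ge c\varphi$, and cross terms vanish on averaging over all signs, (17) gives
$$\mathbb E_\xi\,\mathrm{KL}\big(Q_{D_\xi}^{\otimes n}\,\|\,Q_{D_0}^{\otimes n}\big)\le\frac{Cn\rho^2L}{s^2\Lambda^2}=\frac{CL}{\log^2k}.\tag{18}$$

On polynomials of degree at most $3k$ in each variable, $\partial_j$ has norm at most $\sqrt{3k}$ for $\|\cdot\|_0$. Translation by $x$ is $e^{x\cdot\nabla}$, so $\|P\|_x\le e^{C\sqrt k}\|P\|_0$ for $x\in\mathcal X$. By (4), under any $D_\xi$,
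$$\operatorname{Var}\big(\mathbb T^{-1}[P\mathbf 1_{y=1}]\big)\le C\big(1+\rho e^{C\sqrt k}\big)\|P\|_0^2\le C\|P\|_0^2.\tag{19}$$

**Step 3: the output correlates with the signs.** Put $v_\beta=\check D[t_\beta\mathbf 1_{y=1}]/\rho$. For good $\xi$, the task $P_\xi\mathbf 1_{y=1}$ has target $2^{-p}\rho L/s$. By (19), its tolerance in (16) is at most $CB(\rho/s)\sqrt L\log^2k$. This is negligible compared with the target, since $\gamma<(p-1)/2$. So, with probability at least $2/3-o(1)$,
$$\sum_{\alpha\in\mathcal A}\xi_\alpha v_\alpha\ge2^{-p-1}L/s.\tag{20}$$

**Step 4: the output has bounded coefficients.** For $\beta\in[0,k)^p$, let $a_\beta=v_\beta-\mathbf 1\{\beta=0\}$, and draw independent standard Gaussians $\eta_\beta$. Apply (16), conditionally on $\xi$ and $\eta$, to the task $\sum_\beta\eta_\beta t_\beta\mathbf 1_{y=1}$. Its error is $\rho\langle\eta,a\rangle$.

With probability $1-o(1)$, its tolerance divided by $\rho$ is at most $BC^kk^{pk/2}/\Lambda=o(1)$, by (17) and (19). Thus $\mathbb P(|\langle\eta,a\rangle|>1)\le1/3+o(1)$. Since $\eta$ is independent of $a$, this event has conditional probability at least $0.9$ given $\|a\|>10$. Hence $\mathbb P(\|a\|>10)\le0.38$ for large $n$.

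We now use positivity, following Wiener's argument for positive definite functions. Let $F_m(\vartheta)=\sin^2(m\vartheta/2)/(m\sin^2(\vartheta/2))$ be the Fejér kernel. For $|\vartheta|\le\pi$,
$$F_{6k}(\vartheta)\le\frac C{k(|\vartheta|+\pi/k)^2}\le C\big(F_k(\vartheta)+F_k(\vartheta-\pi/k)\big).$$

Lift the positive measure $\check D(\cdot,1)/\rho$ symmetrically to the torus through $x_j=h\cos\vartheta_j$. Its Fourier coefficient at $\beta\in\mathbb Z^p$ is $v_{(|\beta_1|,\dots,|\beta_p|)}$. Take the product of the kernel inequalities over coordinates, evaluate it at $\vartheta-\vartheta'$, and integrate against two copies of this measure.

The coefficients of $F_{6k}$ are nonnegative, and they are at least $1/2$ up to degree $3k$. The right side has degree less than $k$ and bounded coefficients. Therefore, when $\|a\|\le10$,
$$\sum_{\alpha\in\mathcal A}v_\alpha^2\le C\sum_{\beta\in[0,k)^p}v_\beta^2\le C'.$$

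**Step 5: contradiction.** Let $\mathcal E$ be the event that (20) holds and $\sum_{\alpha\in\mathcal A}v_\alpha^2\le C'$. By Steps 3 and 4, $\mathbb P(\mathcal E)\ge1/4$ for large $n$.

If the data were instead drawn from $D_0$, then $\xi$ would be independent of $v$. Hoeffding's inequality would bound the probability of $\mathcal E$ by $\exp(-cL^2/s^2)=\exp(-c'L/\log k)$. The data processing inequality and (18) now give
$$\mathbb P(\mathcal E)\le\frac{CL/\log^2k+\log2}{c'L/\log k}\longrightarrow0,$$
which is a contradiction. ∎
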